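# Where dose trees cut: a phase transition at the bandwidth $n^{-1/5}$

Claude

*Autonomous unpublished manuscript*

## Summary

A decision tree that assigns a continuous treatment can be grown by greedily maximizing a kernel estimator of the mean outcome. We ask where such a tree cuts when no cut is beneficial. Regression trees are known to cut near the edge of the data in this situation, which ruins their uniform accuracy. For dose trees the answer depends on the bandwidth $h$, and the order $n^{-1/5}$ recommended by Laber & Zhao (2015) turns out to be critical. Smaller bandwidths give cuts at the median. At the critical order the first cut has a nondegenerate limit law, and every tree of fixed depth is uniformly accurate at rate $n^{-1/5}$. Larger bandwidths give end cuts with a log-uniform law if the kernel is smooth, but not if it is uniform. Under arbitrary treatment heterogeneity, we show that every badly unbalanced cut of a node of size well between $h^{-1}$ and $h^{-5}$ is a real discovery. In an example with a masked subgroup, the same threshold separates consistency at depth four from inconsistency at every fixed depth.

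**Some key words:** Bandwidth selection; Continuous treatment; End-cut preference; Recursive partitioning; Treatment regime.

## 1. Introduction

A dosing rule in the form of a small decision tree can be read and checked by a clinician. Each leaf is a recommendation for an identifiable group of patients, so it matters that every leaf is reliable. Laber & Zhao (2015) proposed growing such trees with a purity measure that smooths over doses, and derived a plug-in bandwidth of order $n^{-1/5}$ from the mean squared error of the estimated mean outcome. Later theory for kernel-based dose rules bounds the regret averaged over patients, for global maximizers of the criterion (Chen et al., 2016; Kallus & Zhou, 2018; Ai et al., 2024).

Greedy cuts are well understood when the population criterion has a separated maximum (Banerjee & McKeague, 2007; Bargagli-Stoffi et al., 2026). However, a growing tree also meets nodes at which no single cut helps, either because the patients are alike or because their differences are masked by an interaction. Wang & Wang (2023) report simulations in which greedy dose trees fail for the second reason.

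At such nodes the least-squares criterion prefers end cuts, which isolate a vanishing fraction of the data (Breiman et al., 1984, § 11.8; Ishwaran, 2015). Cattaneo et al. (2022, 2026) proved that regression trees and causal trees consequently need not converge uniformly at any polynomial rate, even when the target is constant. Existing remedies constrain the cuts to be balanced (Wager & Athey, 2018), redesign the criterion (Zhang & Luo, 2025), or stop before noise takes over, under conditions that exclude masking (Xu et al., 2026).

We show that the purity measure for doses needs no such remedy when $nh^5$ converges to a finite limit, because competition among doses pushes the cut away from the edges. We find the limit of the first cut in each regime, the exact rate exponent for the worst-treated patient, and a balance theorem that assumes nothing about how the optimal dose varies with the covariates. To our knowledge, the effect of the bandwidth on the shape of a tree has not been studied.

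Several ingredients are borrowed. The quantity $nh^5$ governs spurious modes of kernel density estimators (Mammen et al., 1992), and the uniform kernel leads to cube-root asymptotics (Chernoff, 1964). Our analysis of the end-cut regime uses a reduction to the Ornstein–Uhlenbeck process, as do Darling & Erdős (1956) and Cattaneo et al. (2022). All proofs are in the Supplementary Material, which follows § 4.

## 2. Cuts chosen by the purity measure

### 2·1. Dose trees

The data are $n$ independent copies of $(X,A,Y)$, where $X$ holds $p$ covariates, $A$ is the dose and $Y$ is an outcome to be maximized. The dimension $p$ is fixed. For a fixed centring function $m$, put $Z=Y-m(X)$ and $q(x,a)=E(Z\mid X=x,A=a)$. In a randomized trial the mean outcome under a rule $\pi$ is $E[q\{X,\pi(X)\}]$ plus a constant.

A node is a rectangle $R$, with volume $|R|$. A cut divides it into $R\cap\{x_j\le t\}$ and $R\cap\{x_j>t\}$. We call these parts slabs of $R$ and denote them by $B$ and $B'$, in either order. Write $E_n$ for the sample mean and $\kappa_h(u)=\kappa(u/h)/h$ for a kernel $\kappa$. The algorithm chooses the cut, and doses $a,a'\in[h,1-h]$ for the two slabs, to maximize

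$$
\frac{E_n[Z\{1_B(X)\kappa_h(A-a)+1_{B'}(X)\kappa_h(A-a')\}]}{E_n\{1_B(X)\kappa_h(A-a)+1_{B'}(X)\kappa_h(A-a')\}} \tag{1}
$$

among candidates with a positive denominator. This is the purity measure of Laber & Zhao (2015, § 2·4) under the uniform randomization and linear dose scale used to derive their bandwidth.

Ties are broken arbitrarily, and a node with no maximizer is left unsplit. The same data are used at every node. We write $\hat\pi_D$ for the rule obtained after $D$ levels, with no stopping threshold or pruning.

**Assumption 1 (Design)**—$X$ and $A$ are independent and uniform on $[0,1]^p$ and $(0,1)$. Also $|Z|\le b$ and $\operatorname{var}(Z\mid X,A)\ge\sigma_0^2>0$.

**Assumption 2 (Curvature)**—Each $q(x,\cdot)$ is twice continuously differentiable, with second derivative in $[-c_2,-c_1]$ and maximizer in $[c_3,1-c_3]$, where $c_1,c_2,c_3>0$.

**Assumption 3 (Smoothing)**—The kernel is a symmetric density supported on $[-1,1]$. It is either uniform on that interval or smooth, meaning that $\kappa''$ exists and is Lipschitz on $\mathbb R$. The bandwidth is nonrandom and $n^{-1+\epsilon_0}\le h\le n^{-\epsilon_0}$ for some $\epsilon_0>0$.

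These three assumptions hold throughout. The next is imposed only where stated.

**Assumption 4 (Homogeneity)**—$X$ is independent of $(A,Z)$. The common curve $q_0=q(x,\cdot)$ has a Lipschitz second derivative, and $\operatorname{var}(Z\mid A=a)$ is continuous at the maximizer $a^*$ of $q_0$.

Under Assumption 4 put $\psi=-q_0''(a^*)$ and $\sigma^2=\operatorname{var}(Z\mid A=a^*)$. In all cases let
$$N=nh,\qquad \gamma_n=nh^5 .$$

### 2·2. The first cut

Let $\hat t$ be the threshold chosen at the root, and let $\hat s=\min(\hat t,1-\hat t)$. Given functions $k_u$ $(u\in\mathbb R)$ and a Gaussian white noise $\mathbb W$ on $[0,1]^p\times\mathbb R$, define
$$
\mathcal J(B)=\sup_{u\in\mathbb R}\Big\{\sigma\int_{B\times\mathbb R}k_u(w)\,\mathbb W(\mathrm dx,\mathrm dw)-\psi|B|u^2/2\Big\}.
$$
Let $t_\infty$ be the threshold of the cut of the cube that maximizes $\mathcal J(B)+\mathcal J(B')$.

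**Theorem 1**—*Suppose that Assumption 4 holds.*

*(a) If $\gamma_n\to0$, then $\hat t\to1/2$ in probability.*

*(b) If $\gamma_n\to\gamma\in(0,\infty)$, then $\hat t\to t_\infty$ in distribution, with $k_u(w)=\gamma^{-1/2}\{\kappa(w-u)-\kappa(w)\}$.*

*(c) If $\gamma_n\to\infty$ and $\kappa$ is smooth, then $\log(1/\hat s)/\log\gamma_n$ converges in distribution to the uniform law on $(0,1)$.*

*(d) If $\gamma_n\to\infty$ and $\kappa$ is uniform, then $\hat t\to t_\infty$ in distribution, with $k_u$ equal to $2^{-1/2}$ times the indicator of the interval between $0$ and $u$.*

*In (b) and (d), $t_\infty$ is almost surely unique and in $(0,1)$, and it falls in every open subinterval with positive probability.*

Informally, each child gains purity by fitting its dose to noise. Consider a child of volume $v$.

- If $v\gamma_n$ is small, about $(v\gamma_n)^{-1/4}$ disjoint dose windows are indistinguishable from the best one. The gain is a maximum of many independent terms, so it is nearly deterministic and nearly proportional to $v^{1/2}$. The sum $v^{1/2}+(1-v)^{1/2}$ peaks at the median.
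- If $v\gamma_n$ is large and the kernel is smooth, the gain is a chi-squared variable whose scale does not depend on $v$. All orders of magnitude between $1/\gamma_n$ and $1$ then compete equally.
- With the uniform kernel the latter gain is instead of order $v^{1/3}$, which again penalizes small children.

### 2·3. Trees of fixed depth

**Theorem 2**—*Suppose that Assumption 4 holds, and fix $D\ge1$.*

*(a) If $\gamma_n\to0$, every leaf of $\hat\pi_D$ has volume $2^{-D}+o_p(1)$.*

*(b) If $\gamma_n\to\gamma\in(0,\infty)$, the reciprocal of the smallest leaf volume is $O_p(1)$, and $\sup_x|\hat\pi_D(x)-a^*|=O_p(n^{-1/5})$.*

*(c) If $\gamma_n\to\infty$ and $\kappa$ is smooth, one leaf has volume $1-o_p(1)$.*

Part (b) gives a polynomial uniform rate in the analogue of the model for which Cattaneo et al. (2026) exclude such rates for causal trees.

**Corollary 1**—*Suppose that Assumption 4 holds. Let $h=n^{-\beta}$ with $0<\beta<1$, and let $e_n=\sup_x|\hat\pi_1(x)-a^*|$. For a smooth kernel,*
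$$\sup\{r:e_n=O_p(n^{-r})\}=\min\{\beta,(1-\beta)/4\},$$
*which is maximized only at $\beta=1/5$. For the uniform kernel and $\beta=1/8$, $e_n=O_p(n^{-1/4})$.*

Thus, with a smooth kernel, a bandwidth derived for estimating the mean outcome is also the right one for the worst-treated patient. For that patient the uniform kernel can outperform every smooth kernel at every such bandwidth.

### 2·4. Arbitrary heterogeneity

We now drop Assumption 4, so $q$ need only be measurable in $x$. Let $Q(B)=\max_a\int_Bq(x,a)\,\mathrm dx$. The true gain of a cut is $\Delta=Q(B)+Q(B')-Q(R)$, and $\Delta^*(R)$ denotes its supremum over cuts of $R$.

**Theorem 3**—*For every $\epsilon\in(0,1)$ there are $\alpha,c>0$ such that the following holds with probability $1-O(1/n)$. Simultaneously for all rectangles $R$ with*
$$n^{\epsilon}h^{-1}\le n|R|\le n^{-\epsilon}h^{-5},$$
*the cut of $R$ chosen by (1) satisfies*
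$$
\min(|B|,|B'|)\ge\alpha|R|\qquad\text{or}\qquad \Delta\ge c\max\big\{\Delta^*(R),\,(|R|\log n/N)^{1/2}\big\}.
$$

In this range an unbalanced cut always has a positive true gain, comparable to the best available. In particular, every cut along an irrelevant covariate is balanced. Because the result is uniform over rectangles, it applies at any depth.

**Corollary 2**—*Let $h=n^{-\beta}$ with $1/5<\beta<1$. There are positive constants such that the following hold with probability tending to one.*

*(a) For fixed $D$, every leaf $B$ of $\hat\pi_D$ has $N|B|\ge c_DN^{2^{-D}}$, and its dose is within $C_D(N^{-2^{-D}}\log n)^{1/4}$ of the best single dose for $B$.*

*(b) Under Assumption 4, $\sup_x|\hat\pi_D(x)-a^*|\le C(\alpha^{-D}\log n/N)^{1/4}$ for all $1\le D\le c\log n$.*

## 3. A masked subgroup

Cuts made on noise determine what the tree can discover afterwards. Let $p=2$, $m=0$ and $Y\in\{-1,1\}$. Put
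$$\phi=1_{(1/4,1/2]}-1_{(1/2,3/4]},\qquad \theta(x)=\tfrac12+\tfrac14\phi(x_1)\phi(x_2),$$
$$q(x,a)=\{\theta(x)-\tfrac12\}^2-\{a-\theta(x)\}^2 .$$
Assumptions 1 and 2 hold, and the mean has the form of the quadratic working model of Laber & Zhao (2015). The optimal rule $\theta$ is a tree, but every cut of the root has true gain zero. The regret of a rule is $\rho(\pi)=\int(\pi-\theta)^2\,\mathrm dx$, and the best constant dose has regret $1/64$.

**Theorem 4**—*In this model, if $\gamma_n\to0$ then $\rho(\hat\pi_D)\to0$ in probability for every fixed $D\ge4$. If $\gamma_n\to\infty$ and $\kappa$ is smooth, then $\rho(\hat\pi_D)\to1/64$ in probability for every fixed $D\ge1$.*

## 4. Discussion

The bandwidth of a dose tree controls the geometry of the partition as well as the bias and variance of the estimated mean outcome. Theorem 4 shows that the first effect can dominate: the noisier criterion is consistent and the more stable one is not. This benefit requires growing the tree before pruning it, since a fixed positive threshold on the gain would suppress the first cut.

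The results are asymptotic, and we expect the median limit to be approached slowly. A heuristic extreme-value calculation suggests that $\{\log(1/\gamma_n)\}^{1/2}(\hat t-1/2)$ is asymptotically standard normal in Theorem 1(a); we have not proved this. Theorem 1(d) concerns only the root. We have also not treated estimated bandwidths, centring functions or treatment densities. Finally, extending Theorem 4 to general interactions among many covariates would require control of which coordinate a noise-driven cut selects.

## Supplementary material

### S1. Preliminaries

Positive constants $c,C$ may change between occurrences. They depend only on the model, the kernel and fixed exponents, and $n$ is taken large. Doses lie in $[h,1-h]$, and $|\lambda|\le b$. For a rectangle $B$ define
$$
H_\lambda(B,a)=E_n\{(Z-\lambda)1_B(X)\kappa_h(A-a)\}+\lambda|B|=\mu(B,a)+W_\lambda(B,a),
$$
where $\mu=EH_\lambda$ does not depend on $\lambda$, and $W_\lambda$ is affine in $\lambda$. Let $M_\lambda(B)=\max_aH_\lambda(B,a)$.

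By Assumption 2, the maximizer $a_B$ of $\mu(B,\cdot)$ lies in $[c_3-h,1-c_3+h]$, and
$$
\tfrac12c_1|B|(a-a_B)^2\le\mu(B,a_B)-\mu(B,a)\le\tfrac12c_2|B|(a-a_B)^2,\qquad \Big|\mu(B,a)-\int_Bq(x,a)\,\mathrm dx\Big|\le c_2|B|h^2. \tag{2}
$$

We first remove the ratio in (1) by the device of Dinkelbach (1967).

**Lemma 1**—*Let $\hat\lambda$ be the maximum of (1) at $R$. Then $|\hat\lambda|\le b$, and the chosen cut maximizes $G=M_{\hat\lambda}(B)+M_{\hat\lambda}(B')-M_{\hat\lambda}(R)$. Each chosen dose maximizes $H_{\hat\lambda}$ on its slab, and $M_{\hat\lambda}(B)+M_{\hat\lambda}(B')=\hat\lambda|R|$.*

*Proof.* The ratio is a weighted average of values of $Z$. Its numerator minus $\hat\lambda$ times its denominator equals $H_{\hat\lambda}(B,a)+H_{\hat\lambda}(B',a')-\hat\lambda|R|$. This is nonpositive for all candidates, including those with zero denominator, and it vanishes at the chosen one. ∎

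Let $\hat a$ and $\hat a'$ maximize $H_{\hat\lambda}(R,\cdot)$ and $H_{\hat\lambda}(B',\cdot)$. Additivity of $H_\lambda$ in the rectangle gives, for every cut,
$$
M_{\hat\lambda}(B)-H_{\hat\lambda}(B,\hat a)\le G\le M_{\hat\lambda}(B)-H_{\hat\lambda}(B,\hat a'). \tag{3}
$$

We use the following combination of the inequality of Bousquet (2002) with Corollary 5.1 of Chernozhukov et al. (2014). Suppose that a class of functions $f$ has envelope $F\le U$ and can be covered by $(C/\delta)^C$ balls of radius $\delta\|F\|_{P,2}$ in $L_2(P)$, for every finitely supported $P$ and $0<\delta\le1$. If $Ef^2\le s^2$ and $\omega=1+\log_+(\|F\|_2/s)$, then with probability at least $1-e^{-y}$,
$$
\sup_f|E_nf-Ef|\le s(2y/n)^{1/2}+C\{s(\omega/n)^{1/2}+U(\omega+y)/n\}. \tag{4}
$$
The covering condition holds for indicators of rectangles and for translates of a function of bounded variation (Nolan & Pollard, 1987, Lemma 22). It is preserved by products and by multiplication by a fixed function.

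A dose cell is an interval of length $h$. For doses in one cell, the functions defining $W_\lambda$ have an envelope with $U=C/h$ and $\|F\|_2^2\le C/h$. If also $|B|\le v$, we may take $s^2=Cv/h$.

**Lemma 2**—*Fix a dose $a_0$ and $1\le y\le\log n$. On an event $\mathcal E_y$ of probability at least $1-e^{-y}$, for all $B$, $a$ and $\lambda$,*
$$
|W_\lambda(B,a)|\le C\Big[\frac{|B|}{N}\Big\{y+\log\frac1{|B|}+\log\Big(1+\frac{|a-a_0|}h\Big)\Big\}\Big]^{1/2}+\frac{C\log n}N. \tag{5}
$$

*Proof.* Apply (4) to rectangles of volume at most $2^{-i}$, for $2^i\le n$, and to the cell $a_0+h[k,k+1]$. Replace $y$ by $y+i+2\log(2+|k|)+C$ and sum the failure probabilities. The last term of (5) covers volumes below $1/n$. ∎

Subtracting the cases $\lambda=\pm b$ shows that, on $\mathcal E_y$, all denominators in (1) are positive when $N|R|\ge(\log n)^2$. The maximum of (1) is then attained.

### S2. Gain produced by competing doses

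**Lemma 3**—*Fix $B$, $\lambda$ and doses $a_1,\dots,a_k$ at least $3h$ apart, with $kh\le1/4$. Suppose that $E\{(Z-\lambda)^2\mid X,A\}\ge s^2\ge\sigma_0^2/2$ whenever $A$ is within $h$ of one of these doses. For each $\delta\in(0,1)$ there is $C_\delta$ such that, if $k\ge C_\delta$ and $N|B|\ge C_\delta\log k$, then*
$$
\operatorname{pr}\Big\{\max_iW_\lambda(B,a_i)<(1-\delta)s\|\kappa\|_2(2|B|\log k/N)^{1/2}\Big\}\le C\exp(-k^\delta).
$$

*Proof.* The event depends only on the observations in a set of probability at most $1/2$. By Stirling's formula, the binomial probabilities for their number are at most a constant times the Poisson probabilities with the same mean. We may therefore use a Poisson sample size.

The variables $nW_\lambda(B,a_i)$ are then independent centred compound Poisson variables, with jumps at most $C/h$ and variances $\Sigma_i^2\ge n|B|s^2\|\kappa\|_2^2/h$. Kolmogorov's converse inequality (Ledoux & Talagrand, 1991, Lemma 8.1) states that a sum of independent centred terms bounded by $U$, with variance $\Sigma^2$, reaches $z\Sigma$ with probability at least $\exp\{-(1+\delta)z^2/2\}$, provided that $z$ and $\Sigma/(zU)$ exceed a constant depending on $\delta$. It extends to compound Poisson variables by weak convergence.

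With $z=(1-\delta)(2\log k)^{1/2}$, each variable reaches the stated level with probability at least $k^{\delta-1}$. Independence completes the proof. ∎

A high maximum in a slab produces no gain if the parent's dose does equally well there. The next lemma shows that no single dose can do so in each of several nested slabs.

**Lemma 4**—*For each $\epsilon\in(0,1)$ there are $c,\ell_0>0$ with the following property. Let $\ell_0\le\ell\le\log n$, and suppose that $I=\{a:|a-a_0|\le he^\ell\}$ contains $a_B$ for every rectangle $B$. With probability at least $1-3e^{-\ell}$, whenever*
$$|R|\ge e^{-\ell},\qquad N|R|\ge n^\epsilon,\qquad \gamma_n|R|\le e^{-\epsilon\ell},\qquad a\in I,\qquad|\lambda|\le b,$$
*some slab $B=R\cap\{x_1\le t\}$ satisfies $M_\lambda(B)-H_\lambda(B,a)\ge c(|R|\ell/N)^{1/2}$.*

*Proof.* Put $\zeta=(|R|\ell/N)^{1/2}$. For a constant $L$ to be chosen, let $B_1\supset\dots\supset B_L$ be the slabs of the stated form with $|B_i|=4^{-i}|R|$. Choose a net of at most $e^{C\ell}$ admissible pairs $(R,\lambda)$ that approximates every admissible pair to within $e^{-4\ell}$ in $\lambda$ and in each endpoint. Steps 1 and 2 concern pairs in the net.

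*Step 1.* Let $k=\lceil e^{\epsilon\ell/4}\rceil$, so that $kh\le2(N|R|)^{-1/4}\to0$. At the doses $a_{B_i}+3hj$ $(j=1,\dots,k)$, (2) shows that $\mu(B_i,\cdot)$ is within $C4^{-i}\zeta\ell^{-1/2}$ of its maximum. By Lemma 3 with $\delta=1/2$, for large $\ell_0$ one of these doses, $a_i'$, satisfies
$$H_\lambda(B_i,a_i')\ge\mu(B_i,a_{B_i})+c_42^{-i}\zeta,$$
where $c_4$ does not depend on $L$. The total failure probability is at most $Le^{C\ell}\exp(-k^{1/2})$, which is below $e^{-\ell}$ once $\ell_0$ is large in terms of $L$.

*Step 2.* We have $\int(\sum_i2^i1_{B_i})^2\,\mathrm dx\le4L|R|$. Apply (4) to $\sum_i2^iW_\lambda(B_i,a)$ on each of the $O(e^\ell)$ cells covering $I$, with $s^2=CL|R|/h$, $U=C2^L/h$, $\omega\le C$ and $y=C\ell$. Since $N|R|\ge n^\epsilon$, the term involving $U$ is negligible. With probability at least $1-e^{-\ell}$, therefore,
$$\sum_{i=1}^L2^iW_\lambda(B_i,a)\le C_4L^{1/2}\zeta\qquad(a\in I)$$
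throughout the net, where $C_4$ does not depend on $L$.

Choose $L$ so that $C_4L^{-1/2}\le c_4/2$. For each $a\in I$, some $i$ has $2^iW_\lambda(B_i,a)\le c_4\zeta/2$. For this $i$, Step 1 gives
$$H_\lambda(B_i,a_i')-H_\lambda(B_i,a)\ge2^{-L-1}c_4\zeta. \tag{6}$$

*Step 3.* Moving from the net to an arbitrary admissible pair changes $B_i$ by boundedly many rectangles of volume $O(e^{-4\ell})$. All doses involved are within $Che^\ell$ of $a_0$. On $\mathcal E_\ell$, (5) and affinity in $\lambda$ show that the random part of (6) changes by at most $\{Ce^{-\ell}+o(1)\}\zeta$. By (2), its mean changes by at most $Ce^{-4\ell}h^2e^{2\ell}$. This is at most $Ce^{-\ell}\zeta$, because $h^2=(\gamma_n/N)^{1/2}$, $\gamma_n\le e^\ell$ and $|R|\ge e^{-\ell}$. Increasing $\ell_0$ completes the proof. ∎

### S3. Proofs of Theorem 3 and Corollary 2

Take $a_0=1/2$ and $\ell=\log n$, so that $I$ contains all doses. Work on $\mathcal E_\ell$ and the event of Lemma 4, and put $\zeta=(|R|\log n/N)^{1/2}$. By Lemma 4 and (3), the chosen cut has $G\ge c\zeta$.

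Define $\Delta_h$ like $\Delta$, with $\mu(B,a)$ in place of $\int_Bq(x,a)\,\mathrm dx$. By (2) and (5), every cut satisfies $|\Delta_h-\Delta|=o(\zeta)$ and $|G-\Delta|\le C\zeta$. The chosen cut thus has $\Delta^*(R)\le\Delta+C\zeta$.

Let its smaller slab have volume $|B|=\eta|R|$. The upper bound in (3) gives
$$G\le C|B|(a_B-\hat a')^2+C\{\eta^{1/2}+o(1)\}\zeta .$$
From (2) and (5) we also have
$$|B|(a_B-a_R)^2+|B'|(a_{B'}-a_R)^2\le C\Delta_h,\qquad |B'|(\hat a'-a_{B'})^2\le C\zeta .$$
As $|B|/|B'|\le\min(1,2\eta)$, the triangle inequality yields
$$c\zeta\le G\le C\Delta+C\{\eta^{1/2}+o(1)\}\zeta .$$
If $\eta$ is below a small constant $\alpha$, then $\Delta\ge c\zeta$, and hence $\Delta^*(R)\le C\Delta$. This proves Theorem 3.

For Corollary 2(a), take $\epsilon<\min\{5\beta-1,(1-\beta)2^{-D}\}$. Either child satisfies $\Delta\le2b|B|$, so both alternatives of Theorem 3 imply $N|B|\ge c(N|R|)^{1/2}$. Induction gives the bound on volumes. By (2), (5) and $\gamma_n\le1$, the dose in a leaf $B$ is within $C\{\log n/(N|B|)\}^{1/4}$ of the best dose for $B$.

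For (b), take $\epsilon<\min\{5\beta-1,(1-\beta)/2\}$. All true gains vanish, so every leaf has $|B|\ge\alpha^D$ for as long as $N\alpha^D\ge n^\epsilon$. The same bound on doses applies. ∎

### S4. Proof of Theorem 2

From now on $a_0$ maximizes the convolution $q_0*\kappa_h$. Symmetry of $\kappa$ and the Lipschitz condition give $|a_0-a^*|\le Ch^2$. Put
$$\lambda_0=q_0(a^*),\qquad K=\gamma_n^{-1/4},\qquad J_\lambda(B)=M_\lambda(B)-H_\lambda(B,a_0),$$
and note that $hK=N^{-1/4}$. The chosen cut maximizes $J_{\hat\lambda}(B)+J_{\hat\lambda}(B')$.

Call $B$ neutral if $\int_Bq(x,a)\,\mathrm dx=|B|q_0(a)$ for all $a$. Under Assumption 4 every rectangle is neutral, and
$$E\{(Z-\lambda)^2\mid X=x,A=a\}\to\sigma^2\quad\text{uniformly in }x\text{ as }(\lambda,a)\to(\lambda_0,a^*). \tag{7}$$
The proofs of (a) and (c) use the independence in Assumption 4 only through (7) and neutrality of the slabs of the node being cut.

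At a node with neutral slabs and volume bounded away from zero, Lemma 1 and (5) give $\hat\lambda-\lambda_0=O_p(n^{-c})$.

For neutral $B$, write $|a-a_0|=z(N|B|)^{-1/4}$. The loss of mean in (2) is at least $cz^2(|B|/N)^{1/2}$, while $|a-a_0|/h=zK|B|^{-1/4}$. Half of this loss absorbs the contribution of $\log(1+z)$ to (5). So on $\mathcal E_y$, with $\Lambda=y+\log(1/|B|)+\log(1+K)$,
$$
J_\lambda(B)\le C(|B|\Lambda/N)^{1/2}+C\log n/N,\qquad |\hat a_B-a_0|\le C\{\Lambda/(N|B|)\}^{1/4}. \tag{8}
$$
Here $\hat a_B$ is any maximizer of $H_\lambda(B,\cdot)$, and the second bound requires $N|B|\ge(\log n)^2$.

*Part (a).* Now $K\to\infty$. Let $\tau=\sigma\|\kappa\|_2(2\log K/N)^{1/2}$. We claim that, uniformly over neutral $B$ and over $\lambda$ in any shrinking neighbourhood of $\lambda_0$,
$$J_\lambda(B)/\tau=|B|^{1/2}+o_p(1). \tag{9}$$
By (5), $W_\lambda(B,a_0)$ is uniformly $O_p(N^{-1/2})$ and can be ignored. Fix a small $\delta>0$ and work on $\mathcal E_{\log K}$.

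For the upper bound, (8) gives $J_\lambda(B)\le C\delta^{1/2}\tau$ if $|B|\le\delta$. For larger $B$, it confines $\hat a_B$ to $K^{1+o(1)}$ cells, all shrinking to $a^*$. Apply (4) on each of them to rectangles of volume at most $v$, for $v=\delta,2\delta,\dots$, with $y=(1+\delta)\log K$. By (7) we may take $s^2=v\sigma^2\|\kappa\|_2^2\{1+o(1)\}/h$, and $\omega=O(1)$. Hence
$$J_\lambda(B)/\tau\le\{(1+\delta)(|B|+\delta)\}^{1/2}+o_p(1).$$

For the lower bound, use the doses $a_0+3hj$ $(j=1,\dots,\lceil K\rceil)$, at which the loss of mean is $O(N^{-1/2})=o(\tau)$. Apply Lemma 3 at $\lambda_0$ to each of the finitely many rectangles with endpoints on a grid of mesh $\delta$. By (5) and affinity, passing to arbitrary $B$ and to $\lambda$ changes $W$ at these doses by at most $\{C\delta^{1/2}+o(1)\}\tau$. Letting $\delta\to0$ proves (9).

The function $v^{1/2}+(|R|-v)^{1/2}$ has its unique maximum at $v=|R|/2$. Since (9) is uniform over rectangles, induction on the level proves (a).

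*Part (b).* Suppose that all nodes at some level have volume at least $v_0>0$. Take $\epsilon=1/2$ and a large constant $\ell$, and work on $\mathcal E_\ell$ and the event of Lemma 4. By (8), the maximizer $\hat a$ for any such node $R$ lies in $I$. Apply Lemma 4 to the slab $R\cap\{x_1\le t\}$ of volume $e^{-\ell}$. By (3), the chosen cut has
$$N^{1/2}G\ge c(\ell e^{-\ell})^{1/2}.$$

Now consider a cut with $|B|\le\eta\le v_0/2$. By (8), $|\hat a'-a_0|\le C'h$, where $C'$ depends on $\ell$, $v_0$ and $\gamma$. Then (2), (3), (5) and (8) give
$$N^{1/2}G\le C'\{\eta\log(e/\eta)\}^{1/2}+o(1).$$
For small enough $\eta$, no such cut is chosen. The failure probability is at most $4e^{-\ell}$, which is arbitrarily small, so induction proves the assertion on volumes. The assertion on doses follows from (8).

*Part (c).* Put $V_\lambda(B)=(nh^3)^{1/2}\partial_aW_\lambda(B,a_0)$. Suppose that $B$ is neutral, that $|\hat a_B-a_0|<h$, and that $\partial_a^2H_\lambda(B,a)=-\psi|B|\{1+O(\delta)\}$ for $|a-a_0|\le h$, with $\delta$ small. Taylor expansion about the stationary point $\hat a_B$ gives
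$$
2\psi nh^3J_\lambda(B)=\frac{V_\lambda(B)^2}{|B|}\{1+O(\delta)\},\qquad J_\lambda(B)=\tfrac12\psi|B|(\hat a_B-a_0)^2\{1+O(\delta)\}. \tag{10}
$$
For volumes bounded away from zero, (8) gives $\hat a_B-a_0=o_p(h)$, and (4) gives $\partial_a^2W_\lambda=O_p(\gamma_n^{-1/2})$ uniformly. So (10) holds with $\delta=o_p(1)$.

By (7) and the central limit theorem for classes changing with $n$ (van der Vaart & Wellner, 1996, Theorem 2.11.22), $V_{\lambda_0}$ converges weakly over rectangles to $\sigma\|\kappa'\|_2$ times white noise on the cube. That theorem requires convergent covariances, asymptotic continuity in $L_2$, the covering bound of § S1 and a Lindeberg condition. The last holds because the envelope is bounded in $L_2$ and is $O(h^{-1/2})=o(n^{1/2})$. Affinity allows $\hat\lambda$ to replace $\lambda_0$.

Suppose that a random node converges in probability to the cube. By asymptotic equicontinuity, its rescaled criterion converges, uniformly over coordinates $j$ and compact sets of thresholds in $(0,1)$, to
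$$\mathbb B_j(t)^2/t+\{\mathbb B_j(1)-\mathbb B_j(t)\}^2/(1-t),$$
where each $\mathbb B_j$ is a Brownian motion. This limit is bounded on each compact set. By the law of the iterated logarithm it is unbounded as $t\to0$. The chosen threshold therefore leaves every compact subset of $(0,1)$ with probability tending to one, so the larger child also converges to the cube. Induction proves (c). ∎

### S5. Proofs of Theorem 1 and Corollary 1

Theorem 1(a) is the case $D=1$ of Theorem 2(a). For the other parts $\gamma_n$ is bounded away from zero, and we need a sharper bound for slabs of the cube. With probability tending to one, those of volume below $n^{-2}$ contain no observations and so have $J_\lambda=0$.

**Lemma 5**—*Suppose that Assumption 4 holds. Let $\nu=1/2$, or let $\nu=1$ and $\kappa$ be smooth. Put $g=vh^2(\gamma_nv)^{-1/(2-\nu)}$, where $n^{-2}\le v\le1$, and let $1\le y\le C\log n$. With probability at least $1-Ce^{-y}$, all slabs of the cube with $v/2\le|B|\le v$ satisfy*
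$$H_\lambda(B,a)-H_\lambda(B,a_0)\le Cyg+C\log n/N-cv(a-a_0)^2$$
*for all $a$ and $\lambda$.*

*Proof.* Consider the functions $\kappa_h(A-a)-\kappa_h(A-a_0)$ with $|a-a_0|\le rh$. They have the following envelopes:

- $Ch^{-1}1_{|A-a_0|\le2rh}$ if $r\ge1$;
- $Crh^{-1}1_{|A-a_0|\le2h}$ if $r<1$ and $\kappa$ is smooth;
- $h^{-1}1_{||A-a_0|-h|\le rh}$ if $r<1$ and $\kappa$ is uniform.

The covering condition holds in each case, in the second by Lipschitz dependence on $a$. Multiply by $2b$ and by the indicator of the slab of volume $v$ at a given face. Then $\|F\|_2^2\le Cvr^{2\nu}/h$, and (4) bounds the increments of $W_\lambda$ by $Cr^\nu(vy/N)^{1/2}+Cy/N$.

Let $r_0$ solve $r_0^\nu(v/N)^{1/2}=vh^2r_0^2$; the common value is $g$. Apply the bound at the $O(\log n)$ radii $2^kr_0$ $(k\ge0)$ needed to cover all doses, with $y+k$ in place of $y$. On the $k$th shell the noise is at most $C2^{k\nu}(y+k)^{1/2}g+C\log n/N$. For $k\ge1$, half the loss of mean is at least $c4^kg$. Maximizing the difference over $k$ gives the result. ∎

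Note that $nh^3g=(\gamma_nv)^{1/3}$ for $\nu=1/2$ and $nh^3g=1$ for $\nu=1$. Also $nh^3\log n/N\to0$.

*Parts (b) and (d).* Put $d=h$ in (b) and $d=(nh^2)^{-1/3}=o(h)$ in (d), and consider
$$d^{-2}\{H_{\lambda_0}(B,a_0+du)-H_{\lambda_0}(B,a_0)\}.$$
Its mean tends to $-\psi|B|u^2/2$. Its covariance at $(B_1,u_1)$ and $(B_2,u_2)$ tends to $\sigma^2|B_1\cap B_2|\int k_{u_1}k_{u_2}$. In (d), the increment of the kernel is supported on two intervals of length $d|u|$, which gives the variance factor $2d|u|/(4h^2nd^4)=|u|/2$.

For bounded $u$, the normalized envelopes from Lemma 5 are bounded in $L_2$ and are $O(d^{-1/2})=o(n^{1/2})$. The central limit theorem of § S4 therefore gives weak convergence over slabs and $|u|\le u_0$ to the process defining $\mathcal J$. Again $\hat\lambda$ may replace $\lambda_0$.

Apply Lemma 5 with $\nu=1/2$, $v=2^{-i}$ and $y=y_0+i$. With probability at least $1-Ce^{-y_0}$, the process for slabs of volume between $2^{-i-1}$ and $2^{-i}$ is at most
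$$C(y_0+i)2^{-i/3}+o(1)-c2^{-i}u^2$$
for all $i$. Thin slabs thus have uniformly small $d^{-2}J_{\hat\lambda}$, and the other slabs have bounded maximizers $u$. Letting $u_0\to\infty$ shows that $d^{-2}J_{\hat\lambda}$ converges weakly, uniformly over slabs, to $\mathcal J$. It also shows that $\mathcal J$ is continuous in $t\in[0,1]$.

A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer (Kim & Pollard, 1990, Lemma 2.6). So the two halves of a median cut have unique maximizers $u$, and these are independent. Their law has no atoms: at a fixed $u$ the process either has a nondegenerate normal derivative or is locally a Brownian motion with drift. The two maximizers therefore differ, and the median cut strictly beats the value $\mathcal J([0,1]^p)$ attained at $t\in\{0,1\}$.

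Every overall maximizer $(j,t,u,u')$ consequently has $0<t<1$ and $u\ne u'$. On this set the same lemma gives uniqueness. Continuous mapping now yields $\hat t\to t_\infty$ in distribution, and both chosen doses are $a_0+O_p(d)$.

To find the support, fix a cut $(B_0,B_0')$ and put $f=1_{B_0}-1_{B_0'}$. Take an odd, bounded, compactly supported $\chi$ such that the odd function $u\mapsto\int k_u\chi$ is not identically zero. By the Cameron–Martin theorem, adding $zf(x)\chi(w)$ to the white noise preserves null sets. As $z\to\infty$, the shifted process satisfies $\mathcal J(B)/z\to c|\int_Bf|$ uniformly over slabs. The sum $|\int_Bf|+|\int_{B'}f|$ is maximal only at the given cut, so every neighbourhood of that cut has positive probability.

*Part (c).* Put $T=\log\gamma_n$, $t_0=T^3/\gamma_n$ and $t_1=T^{-3}$. We use Lemma 5 on dyadic volumes in three ways.

- For $v\le1/\gamma_n$, take $\nu=1/2$ and increase $y$ by one at each halving. This gives $nh^3J_\lambda=O_p(1)$.
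- On the $O(\log T)$ other scales outside $[t_0,t_1]$, take $\nu=1$ and $y=2\log\log T$. This gives $nh^3J_\lambda=O_p(\log\log T)$.
- On the $O(T)$ scales in $[t_0,t_1]$, take $\nu=1$ and $y=2\log T$. This gives $nh^3J_\lambda=O_p(\log T)$.

We show below that the last order is attained, so $\hat s\in[t_0,t_1]$ with probability tending to one.

For slabs with $|B|\ge t_0$, (8) gives $|\hat a_B-a_0|/h=O_p(T^{-1/2})$ uniformly. Apply (4) at each dyadic volume with $y=2\log T$, restricting the envelope to the slab. Uniformly in $\lambda$ and $|a-a_0|\le h$,
$$\partial_a^kW_\lambda(B,a)=O_p\{h^{-k}(|B|\log T/N)^{1/2}\}\qquad(k=1,2).$$
Since $\gamma_n|B|\ge T^3$ and $h=O(1/T)$, (10) holds with $\delta=O_p(1/T)$. Replacing $\hat\lambda$ by $\lambda_0$ changes $V_\lambda(B)/|B|^{1/2}$ by $O_p(n^{-c})$. Hence, uniformly for $|B|\in[t_0,t_1]$,
$$
2\psi nh^3\{J_{\hat\lambda}(B)+J_{\hat\lambda}(B')\}=V_{\lambda_0}(B)^2/|B|+V_{\lambda_0}([0,1]^p)^2+o_p(1). \tag{11}
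$$

We can write
$$V_{\lambda_0}(B)=n^{-1/2}\sum_{X_i\in B}\xi_i,\qquad \xi_i=-h^{-1/2}(Z_i-\lambda_0)\kappa'\{(A_i-a_0)/h\}.$$
The $\xi_i$ are independent of the covariates. They have mean zero, variance tending to $\sigma^2\|\kappa'\|_2^2$ and fourth moment $O(1/h)$.

Delete the observations that lie within $t_1$ of two different faces of the cube. By Doob's inequality on each dyadic scale, this changes $V_{\lambda_0}(B)/|B|^{1/2}$ uniformly by $O_p\{(Tt_1)^{1/2}\}=O_p(1/T)$. Given the covariates, the $2p$ faces now carry independent random walks. A slab of volume $t$ contains $nt\{1+O_p(T^{-3})\}$ steps, uniformly on $[t_0,t_1]$.

By Sakhanenko (1985), $k$ steps can be coupled to a Gaussian walk of equal variance so that the maximal discrepancy has fourth moment at most $CkE\xi_1^4$. Apply this on successive dyadic blocks. The discrepancy divided by $k^{1/2}$ is then $O_p\{(nt_0h)^{-1/4}\}=O_p(h)$, uniformly over $k\ge nt_0/2$. Using also the modulus of continuity of Brownian motion, the first term on the right of (11) equals
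$$\operatorname{var}(\xi_1)\,\mathbb B_f(t)^2/t+o_p(1)$$
uniformly, with independent Brownian motions $\mathbb B_f$ for the faces $f$.

As a function of $\log(1/t)$, the process $t^{-1/2}\mathbb B_f(t)$ is a stationary Ornstein–Uhlenbeck process. The maximum of its square over an interval of length $S$, minus $2\log S+\log\log S$, converges in law to a constant plus twice a standard Gumbel variable (Darling & Erdős, 1956). In particular, the order $\log T$ is attained.

Divide the range $[3\log T,\,T-3\log T]$ at $uT$, where $0<u<1$. The maxima on the two parts are asymptotically independent, because the process is strongly mixing and a gap of length $T^{1/2}$ can be removed without effect. After a common centring and scaling, the two maxima over all faces converge to $\Gamma_1+\log u$ and $\Gamma_2+\log(1-u)$, for independent standard Gumbel variables $\Gamma_1,\Gamma_2$. The first is larger with probability $u$, and ties have probability zero. Therefore $\operatorname{pr}\{\log(1/\hat s)\le uT\}\to u$. ∎

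*Proof of Corollary 1.* Suppose first that $\beta>1/5$. Theorem 2(a) and (8) give $e_n=O_p\{(\log n/N)^{1/4}\}$. If doses were restricted to $|a-a_0|\le hK^{1-\delta}$, the upper-bound argument for (9) would give $J_\lambda(B)/\tau\le(1-\delta/2)^{1/2}|B|^{1/2}+o_p(1)$. By (9), the chosen doses lie outside this interval with probability tending to one, for each $\delta\in(0,1)$. As $|a_0-a^*|=O(h^2)$, the exponent is $(1-\beta)/4$.

If $\beta=1/5$, then $e_n=O_p(h)$ by Theorem 2(b). It is not $o_p(h)$, because the limiting maximum in Theorem 1(b) is positive.

If $\beta<1/5$, the proof of Theorem 1(c) gives $e_n=O_p(h)$. By (10), the dose of the smaller child differs from $a_0$ by at least $ch(\gamma_n\hat s)^{-1/2}$ with probability tending to one. For each small $\delta>0$, the event $\gamma_n\hat s\le\gamma_n^\delta$ has limiting probability $\delta$. On this event $e_n\ge ch\gamma_n^{-\delta/2}-Ch^2$, so the exponent is $\beta$.

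For the uniform kernel, the proof of Theorem 1(d) gives $e_n=O_p(d+h^2)$. Both terms equal $n^{-1/4}$ at $\beta=1/8$. ∎

### S6. Proof of Theorem 4

Take $q_0(a)=-(a-1/2)^2$, so that $a_0=a^*=1/2$ and $\lambda_0=0$. Since $Z^2=1$, (7) holds with $\sigma=1$. Since $\int\phi=0$, every slab of a node containing $[1/4,3/4]^2$ is neutral.

If $\gamma_n\to\infty$ and $\kappa$ is smooth, the proof of Theorem 2(c) therefore applies. One leaf converges to the square, and by (8) its dose converges to $1/2$. The regret tends to $\int(\theta-1/2)^2\,\mathrm dx=1/64$.

If $\gamma_n\to0$, (9) shows that the first threshold tends to $1/2$. By symmetry, suppose that this cut is along $x_1$. By (2) and (5), $H_\lambda(B,a)-\int_Bq(x,a)\,\mathrm dx\to0$ uniformly in probability. Each later cut thus asymptotically maximizes the true gain
$$\Delta=|B||B'|(\bar\theta_B-\bar\theta_{B'})^2/|R|,$$
where bars denote averages. This gain is continuous in the endpoints of the rectangles.

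In either half-square, cuts along $x_1$ have gain zero. A cut at $x_2=t$ has gain proportional to $(1/4-|t-1/2|)_+^2/\{t(1-t)\}$, which is maximized only at $t=1/2$. The second level therefore converges to the four quadrants.

In each quadrant, $\theta$ differs from $1/2$ only on one corner square, where it is constant. The only maximizing cuts run along the two interior sides of that square. The third level takes one of them, and the fourth takes the other.

For fixed $D\ge4$ it follows that $\sum_B\int_B(\theta-\bar\theta_B)^2\,\mathrm dx\to0$ in probability, where the sum is over leaves. By Lemma 1 and the uniform convergence above, using the fitted doses in place of $\bar\theta_B$ adds $o_p(1)$ to the regret. ∎
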